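\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{Uniform approximation of U-statistics and V-statistics\\ by quadratic forms of Poissons: the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a uniform limit theorem, in the sense of Kolmogorov, for degree-two U- and V-statistics. Whatever the kernel, the dimension and the law of the $n$ i.i.d.\ observations, the statistic lies within Kolmogorov distance $n^{-1/3+o(1)}$ of an accompanying quadratic form of a Poisson process. No moments are required. The exponent $1/3$ is optimal for accompanying forms, and equals Le Cam's exponent for sums. By comparison, the Gaussian approximation can be as slow as $n^{-1/12}$ under third moments, and Poissonising the Hoeffding decomposition cannot beat $n^{-1/4}$, however it is centred. The main step is to fill in the diagonal of the kernel by low-rank matrix completion on a pilot sample.
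\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$ on a measurable space $E$, and let $h:E^2\to\R$ be symmetric and measurable. We study the distribution of
\[
T=\sum_{1\le i\ne j\le n}h(X_i,X_j)
\]
in the Kolmogorov distance $d_K(Y,Y')=\sup_t|\P(Y\le t)-\P(Y'\le t)|$. All of $E$, $P$ and $h$ may change with $n$. Up to normalisation, $T$ is the general U-statistic of degree two. It is also the general V-statistic, since diagonal terms can be absorbed into $h$. High-dimensional mean tests \cite{CQ} and kernel two-sample tests \cite{GBRSS} are standard examples.

The usual approximation to $T$ is a quadratic form of Gaussians. For a fixed degenerate kernel with enough non-zero eigenvalues and moments, its error is $O(n^{-1})$ \cite{BG}. For a fixed degenerate kernel of rank $r$ with three moments, the sharp rate is $n^{-\min(r,3)/6}$ \cite{LLSSX}. Bounds that make no assumption on the spectrum are far slower \cite{HLDG,HAO}, and Huang and Orbanz \cite{HO} showed that they have to be: with $\nu\in(2,3]$ moments the error can be of order $n^{-(\nu-2)/(4\nu)}$, which is $n^{-1/12}$ at best. Their example combines two effects. One component of the data is non-zero with probability of order $1/n$, so it behaves like a Poisson variable. The singularity of the $\chi^2_1$ density then turns a displacement of size $s$ into an error of size $\sqrt s$.

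This raises the question whether some other quadratic form approximates $T$ well with no structural assumptions. Let $N\sim\mathrm{Poisson}(n)$ be independent of the data, and put $D=N-n$. For measurable $g:E\to\R$ and $a\in\R$, we call
\[
F_{g,a}=\sum_{1\le i\ne j\le N}h(X_i,X_j)+D\Big(\sum_{i\le N}g(X_i)+a\Big)
\]
an \emph{accompanying form}. It is a polynomial of degree at most two in the Poisson process $\sum_{i\le N}\delta_{X_i}$, and it equals $T$ when $N=n$.

\begin{theorem}\label{thm:main}
There is $c>0$, and for each $\eps>0$ there is $C_\eps$, such that for all large $n$
\[
c\,n^{-1/3}\;\le\;\sup_{E,P,h}\;\inf_{g,a}\;d_K(T,F_{g,a})\;\le\;C_\eps\,n^{-1/3+\eps}.
\]
The supremum is over all measurable spaces, all laws and all symmetric measurable kernels.
\end{theorem}

\begin{remark}
(i) If $P$ has finite support, $F_{g,a}$ is a quadratic polynomial in finitely many independent Poisson variables. Replacing $P$ by the empirical measure of a very large sample changes the law of $T$ arbitrarily little in $d_K$, by the Glivenko--Cantelli theorem for V-statistics. So every $T$ is within $n^{-1/3+o(1)}$ of such a polynomial. (ii) The theorem covers $\|X_1+\cdots+X_n-x\|^2$ for arbitrary i.i.d.\ vectors in a separable Hilbert space. (iii) We do not know whether $\eps$ can be removed, whether the bound holds in higher degree, or whether Poisson polynomials that are not accompanying do better.
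\end{remark}

Theorem~\ref{thm:main} belongs to the theory of uniform limit theorems. Kolmogorov \cite{Kol} discovered that a sum of $n$ arbitrary i.i.d.\ real variables is within $O(n^{-1/5})$ of an infinitely divisible law. Le Cam \cite{LC} obtained $O(n^{-1/3})$ with the accompanying laws, those of $\sum_{i\le N}X_i+aD$. Ibragimov and Presman \cite{IP} proved this order optimal for that class, and Arak \cite{Ar} reached $n^{-2/3}$ with general infinitely divisible laws. There are multivariate versions for rectangles and polyhedra \cite{Pr,GZZ}, which concern boundedly many linear statistics. Theorem~\ref{thm:main} shows that quadratic statistics of unbounded rank obey the same exponent as sums.

Poissonisation is a classical tool for square-integrable U-statistics \cite{DM}, but its usual form cannot give this exponent. For a symmetric probability measure $\mu$ on $E^2$ with marginal $\mu_1$, consider the accompanying form
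\[
F^\mu=\sum_{i\ne j\le N}h(X_i,X_j)-2D\sum_{i\le N}\int h(X_i,z)\,\mu_1(dz)+D(D+1)\int h\,d\mu .
\]
For $\mu=P\otimes P$ this is the Hoeffding decomposition with each term Poissonised. Other choices of $\mu$ give truncated or empirical centrings.

\begin{proposition}\label{prop:barrier}
If $X_i$ are uniform signs and $h(x,y)=xy$, then $\inf_\mu d_K(T,F^\mu)\ge cn^{-1/4}$ for some $c>0$ and all large $n$.
\end{proposition}

The cause is again the $\chi^2_1$ singularity. Section~\ref{sec:con} constructs a form that avoids it. Section~\ref{sec:smooth} states the analytic tool, and Section~\ref{sec:proofs} contains the proofs.

\section{Construction of the accompanying form}\label{sec:con}

Fix $\eps\in(0,1/100]$, and put $K=9\cdot2^{\lceil4/\eps\rceil}$ and $k=\lceil n^{1/3}\rceil$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

Draw a pilot sample $Z_1,\ldots,Z_n$ from $P$ and a uniformly random $k$-subset $\cK$ of its indices. We cancel the $D$ surplus points of the Poisson sample by giving weight $-D/k$ to each $Z_i$ with $i\in\cK$. Once weights differ from $0$ and $1$, the diagonal of the kernel matters. The statistic $T$ says nothing about that diagonal, so we must choose it.

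Let $A$ be a symmetric matrix. An \emph{$r$-fit} of $A$ is a pair $(\cG,L)$, where $\cG$ contains all but at most $r$ indices and $L$ is a symmetric matrix on $\cG$ of rank at most $K$. Its \emph{error} is
\[
\Big(\sum_{i\ne j\in\cG}(A_{ij}-L_{ij})^2\Big)^{1/2}.
\]
For every power of two $r\in[K,n]$, take a $2r$-fit $(\cG^*_r,L^*_r)$ of the pilot matrix $(h(Z_i,Z_j))$ whose error is no larger than that of any $r$-fit. Section~\ref{sec:diag} shows that one exists. The condition is semialgebraic, so the choice can be made measurably. Define
\[
d_i=(L^*_r)_{ii}\quad\text{for the largest $r$ such that }i\in\cG_r^*,
\]
and $d_i=0$ if there is no such $r$. Our approximation is
\begin{equation}\label{eq:F}
\begin{split}
F={}&\sum_{i\ne j\le N}h(X_i,X_j)-\frac{2D}{k}\sum_{i\le N}\sum_{j\in\cK}h(X_i,Z_j)\\
&+\frac{D^2}{k^2}\sum_{i\ne j\in\cK}h(Z_i,Z_j)+\frac Dk\Big(\frac Dk+1\Big)\sum_{i\in\cK}d_i .
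\end{split}
\end{equation}
For a fixed pilot sample and fixed $\cK$, this is an accompanying form. We bound its distance from $T$ on average over these choices, so some choice achieves the bound.

For illustration, take $h(x,y)=xy$ with uniform signs. The rank-one completion $d_i=1$ gives $F+n=(\sum_{i\le N}X_i-D\bar Z)^2$, where $\bar Z$ is the mean over $\cK$. This is a perfect square, as $T+n$ is. The value of $k$ balances two errors: the centring adds a relative variance $1/k$, and its fractional weights smear out atoms of mass up to $\sqrt{k/n}$.

\section{Smoothing on a slice}\label{sec:smooth}

From now on $n$ is large, and $c,C>0$ depend only on $\eps$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $O(n^{-p})$ for every $p$. Let $\Lambda_j(B)$ be the Frobenius distance from $B$ to the matrices of rank at most $j$.

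If $x_i$ are independent, centred and bounded by one, the Hoeffding inequality for vectors and the Hanson--Wright inequality give, w.o.p.,
\begin{equation}\label{eq:conc}
\Big|\sum_ix_ia_i\Big|\le\log n\,\Big(\sum_i|a_i|^2\Big)^{1/2},\qquad
\Big|\sum_{i\ne j}B_{ij}x_ix_j\Big|\le(\log n)^2\|B\|.
\end{equation}
Such statements survive conditioning on an event of probability at least $n^{-C}$. They therefore apply to random subsets and partitions with prescribed sizes, and we use this freely.

After conditioning, $T$ will be close to a function of a few linear forms and one quadratic form of high rank. The next result says that their joint law is smooth down to the size of a single coordinate's contribution.

\begin{proposition}\label{prop:smooth}
Let $n\le M\le3n$, $n^{-1/2}\le\tau\le2n^{-1/6}$, $n^{-1/40}\le\lambda\le1$ and $q\le K$. Let $x$ be uniform on a non-empty slice $\{x\in\{\pm1\}^M:\sum_ix_i=b\}$ with $|b|\le\sqrt n$. Define $V=(V_0,\ldots,V_q)$ by
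\[
V_0=x^\top Bx+v^\top x+c_0,\qquad V_j=\ell_j^\top x+c_j\quad(1\le j\le q),
\]
with arbitrary constants $c_j$. Assume:
\begin{itemize}
\item[(a)] The entries of the $\ell_j$ are at most $\tau$ in absolute value, and the Gram matrix of $M^{-1/2}\one,\ell_1,\ldots,\ell_q$ has spectrum in $[1/10,10]$.
\item[(b)] $B$ is symmetric with zero diagonal and rows of norm at most $\tau$. Moreover $\|B\|\le1$, $\Lambda_{q+8}(B)\ge\lambda$ and $|v|\lesssim1$.
\end{itemize}
Let $f$ be the indicator of $\{\Psi\le0\}$ for a polynomial $\Psi$ of degree at most two. Let $f_*$ be its convolution with the centred Gaussian density of covariance $\tau_1^2I$, where $\tau_1=\tau\log^3n$. Then
\[
|\E f(V)-\E f_*(V)|\lesssim\lambda^{-5}\tau,\qquad
\big|\E[W(x)\,\partial^\alpha f_*(V)]\big|\lesssim\lambda^{-5}\|W\|_2
\]
for every $|\alpha|\le2$ and every real polynomial $W$ of degree at most two. Here $\|\cdot\|_2$ is the $L^2$ norm on the whole cube. The same bounds hold if $V_0$ and (b) are omitted.
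\end{proposition}

\begin{remark}
Splitting a polynomial into pieces with a well-spread joint law follows the diffuse decompositions of Kane \cite{Ka}. Robust rank on slices is also central in \cite{KSSS}. The proof of Proposition~\ref{prop:smooth} uses symmetrisation in the manner of G\"otze \cite{Go} and the Fourier formula of Erd\H os and R\'enyi \cite{ER}. Conditioning on about $n^{2/3}$ exceptional points is the analogue of the truncation in \cite{LC}.
\end{remark}

Small remainders are handled by Littlewood--Offord inequalities.

\begin{fact}[Erd\H os \cite{Er}; Meka, Nguyen and Vu \cite{MNV}]\label{fact:LO}
Let $p$ be a multilinear polynomial in independent uniform signs, $I$ an interval of length one, and $r\ge3$. If $p$ is linear and $r$ of its variables have coefficients of modulus at least one, then $\P(p\in I)\le Cr^{-1/2}$. If $p$ is quadratic and $r$ disjoint pairs of variables have coefficients of modulus at least one, then $\P(p\in I)\le r^{-1/2}\exp(C(\log\log r)^2)$.
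\end{fact}

\section{Proofs}\label{sec:proofs}

Let $\Omega=\{1,\ldots,3n\}$. A \emph{level} is a power of two in $[n^{1/3},n^{2/3}]$. The proof of Theorem~\ref{thm:main} uses four lemmas. The first says that the single vector $(d_i)$ is consistent with every low-rank fit. We use the conventions $0/0=0$ and $s/0=\infty$ for $s>0$.

\begin{lemma}\label{lem:diag}
Let $r\in[K,n]$ be a power of two, and let $(\cG,L)$ be an $r$-fit of the pilot matrix with error at most $\delta$. Then
$\sum_{i\in\cG\cap\cG_r^*}\min\{1,|d_i-L_{ii}|/\delta\}\lesssim1$.
\end{lemma}

The next two lemmas regularise a quadratic form and a family of linear forms.

\begin{lemma}\label{lem:quad}
Let $A$ be a symmetric matrix on $\Omega$ and $r$ a level. There are $\sigma,\delta\ge0$, an integer $K'\le K-2$, a set $\cG$ with $|\Omega\setminus\cG|\lesssim r$, a vector $\alpha$, and symmetric matrices $L=\alpha\one^\top+\one\alpha^\top+L_1$ and $Q$ on $\cG$, with these properties.
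\begin{itemize}
\item[(a)] $\Omega$ contains $r$ disjoint quadruples $(i,i',j,j')$ of distinct indices such that $|A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}|\ge\sigma$.
\item[(b)] On $\cG$ we have $A=L+Q$ off the diagonal. The matrix $Q$ has zero diagonal, $\|Q\|\le\delta$, and its rows have norm at most $\delta/\sqrt r$. Also $\operatorname{rank}L_1\le K'$ and $\|L_1\|+\delta\le Cn\sigma$.
\item[(c)] Either $\delta\le n^{-2}\sigma$ (the \emph{flat case}), or $\Lambda_{K'+9}(Q_{\cH,\cH})\ge n^{-\eps}\delta>0$ whenever $\cH\subset\cG$ and $|\cG\setminus\cH|\le r\log^2n$ (the \emph{high-rank case}).
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:lin}
Let $r$ be a level. Let $v_1,\ldots,v_p$, $p\le K$, be vectors on $\cG\subset\Omega$ with entries in $[-1,1]$. There are $\cH\subset\cG$ with $|\cG\setminus\cH|\le Cr\log n$ and orthonormal vectors $\ell_1,\ldots,\ell_q\perp\one$ on $\cH$, $q\le p$, whose entries have modulus at most $\sqrt{2/r}$, such that each $v_j|_\cH$ is within $n^{-10}$ of $\operatorname{span}(\one,\ell_1,\ldots,\ell_q)$.
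\end{lemma}

The last lemma concerns random sampling. Put $|a|_*^2=|a|^2+(\one^\top a)^2$.

\begin{lemma}\label{lem:samp}
Let $M,\tau,\lambda$ be as in Proposition~\ref{prop:smooth}.
\begin{itemize}
\item[(a)] Let $B$ have $M$ columns of norm at most $C\tau$, with $\|B\|\le C$. If $S$ is a uniform subset of size $\theta M$, then w.o.p.\ both the Frobenius norm and the absolute trace of $B_{\cdot,S}B_{\cdot,S}^\top-\theta BB^\top$ are $\lesssim\tau$.
\item[(b)] Let $B$ be a symmetric $M\times M$ matrix with zero diagonal, rows of norm at most $\tau$, $\|B\|\le1$ and $\Lambda_j(B)\ge\lambda$, where $j\le K+9$. If $S,S'$ are uniform disjoint sets of given sizes at least $M/4$, then $\Lambda_j(B_{S,S'})\ge\lambda^2/11$ w.o.p.
\item[(c)] Apply the same uniform permutation to the coordinates of $a,b\in\R^M$. For a fixed vector $v$ and a fixed symmetric $B$ with zero diagonal,
\[
\E(v^\top a)^2\le CM^{-1}|v|^2|a|_*^2,\qquad \E(a^\top Bb)^2\le CM^{-2}\|B\|^2|a|_*^2|b|_*^2.
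\]
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: a finite population.} Draw $3n$ i.i.d.\ points indexed by $\Omega$, and let $A$ be their kernel matrix with the diagonal set to zero. We condition on these points; every bound below is uniform in $A$. Choose uniformly an $n$-set $\cZ\subset\Omega$ as the pilot sample, and a $k$-set $\cK\subset\cZ$. The numbers $d_i$ depend on $\cZ$ but not on $\cK$. Put $\cX=\Omega\setminus\cZ$. Given $N=n+D$ with $|D|\le n$, realise the data as a uniform $(n+D)$-set $\cS\subset\cX$. With $w=\one_\cS-\frac Dk\one_\cK$, formula \eqref{eq:F} reads
\[
F=w^\top Aw+\sum_{i\in\cK}d_iw_i(w_i-1),\qquad\text{and}\qquad\one^\top w=n .
\]
Write $\P_D$ for the law of $\cS$ given $\cZ$, $\cK$ and $D$. Under $\P_0$ we have $F=T$. The symbols $\P$ and $\E$ without a subscript refer to $\P_0$ averaged over $(\cZ,\cK)$.

W.o.p.\ $|N-n|\le\sqrt n\log n$. In this range the Poisson weights of $n+D$ and $n-D$ have ratio $1+O(n^{-1/2}\log^3n)$. Since $\eps$ is arbitrary, it suffices to prove for each fixed integer $0\le D\le\sqrt n\log n$ that
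\begin{equation}\label{eq:goal}
\E\sup_t\big|\P_D(F\le t)+\P_{-D}(F\le t)-2\P_0(F\le t)\big|\lesssim n^{-1/3+10\eps}.
\end{equation}

\textbf{Step 2: revealing the exceptional points.} Apply Lemma~\ref{lem:quad} at a level $r$, and restrict vectors to $\cG$ when they are paired with objects defined there. If $\cK\subset\cG$, then $w_i^2=w_i$ outside $\cK$ and $\one^\top w=n$ give
\begin{equation}\label{eq:split}
F=c_*+\beta^\top w+w^\top L_1w+y^\top Qy+\Delta,
\end{equation}
where $y=w-\frac13\one$ and
\begin{gather*}
\Delta=\frac Dk\Big(\frac Dk+1\Big)\sum_{i\in\cK}(d_i-L_{ii}),\\
\beta_i=2\sum_{j\in\cS\setminus\cG}A_{ij}+2(n-|\cS\setminus\cG|)\alpha_i-L_{ii}+\tfrac23(Q\one)_i .
\end{gather*}
The number $c_*$ and the vector $\beta$ depend only on $r$ and $\cS\setminus\cG$. The same identity holds with $-D$ or $0$ in place of $D$.

For a level $r'\le r$, discard the indices of the $r'$ largest and the $r'$ smallest entries of $\beta$. Let $\sigma'$ be the range of the remaining entries. On the remaining indices apply Lemma~\ref{lem:lin}, at level $r'$, to the unit eigenvectors of $L_1$ with non-zero eigenvalues and to $\beta$ rescaled affinely into $[0,1]$. This gives $\cH$ and $\ell_1,\ldots,\ell_q$, with $q\le K'+1$ and $|\cG\setminus\cH|\le Cr'\log n$. They depend only on $r$, $r'$ and $\cS\setminus\cG$. Since $|w|^2\le2n$, if $\cK\subset\cH$ then
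\begin{equation}\label{eq:Psi}
c_*+\beta^\top w+w^\top L_1w=\Psi(\ell_1^\top w,\ldots,\ell_q^\top w)+O(n^{-8}\sigma+n^{-9}\sigma'),
\end{equation}
for a quadratic polynomial $\Psi$ determined by $r$, $r'$ and $\cS\setminus\cH$.

We now choose the levels. Let $\bar r\lesssim r$ be a power of two with $\bar r\ge\max(K,|\Omega\setminus\cG|)$. Given $(\cZ,\cK)$, proceed in two rounds.
\begin{enumerate}
\item Let $R$ be the largest level $r$ with $\cK\subset\cG\cap\cG^*_{\bar r}$. Reveal $\cS\setminus\cG$ for $r=R$.
\item Let $R'$ be the largest level $r'\le R$ with $\cK\subset\cH$. Reveal $\cS\setminus\cH$ for $r'=R'$.
\end{enumerate}
If a required level does not exist, stop and set $R'=1$. Let $\omega$ be the information revealed.

Given $(\cZ,\cS)$, the set $\cK$ is uniform in $\cZ$. For a level $s$, we have $R'\ge s$ provided $\cK$ avoids the points excluded in the first round at level $s$, and the sets $\cG\setminus\cH$ for all pairs $(r,s)$ with $r\ge s$. These points number $\lesssim s$, so $\P(R'<s)\lesssim ks/n$. Summing over levels gives
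\begin{equation}\label{eq:R}
\E(R')^{-1/2}\lesssim n^{-1/3}.
\end{equation}
Let $\eta=\sum_{i\in\cK}\min\{1,|d_i-L_{ii}|/\delta\}$ at level $R$, and $\eta=0$ if $R$ does not exist. At each level, $(\cG,L)$ restricts to an $\bar r$-fit of the pilot matrix with error at most $\delta$. Lemma~\ref{lem:diag} therefore gives
\begin{equation}\label{eq:eta}
\E\eta\lesssim k/n,\qquad\text{and}\qquad|\Delta|\lesssim n^{1/3}\eta\delta\quad\text{if }\eta<1.
\end{equation}
Call $\omega$ \emph{good} if $R'>1$ and $\eta<1$. This fails with probability $\lesssim n^{-1/3}$. For good $\omega$ put $\rho=\sigma+n^{-8}\sigma'$ and
\[
\tilde F=\Psi(\ell_1^\top w,\ldots,\ell_q^\top w)+
\begin{cases}y^\top Qy+\Delta&\text{in the high-rank case,}\\0&\text{in the flat case.}\end{cases}
\]
For other $\omega$ put $\rho=0$ and $\tilde F=F$. By \eqref{eq:split}, \eqref{eq:Psi} and \eqref{eq:eta}, we always have $|F-\tilde F|\le\rho$.

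\medskip
\textbf{Step 3: the remainder is harmless.} We claim that
\begin{equation}\label{eq:anti}
\E\sup_t\P_0(\rho>0,\ |T-t|\le2\rho)\lesssim n^{-1/3+\eps}.
\end{equation}
Call a pair of indices \emph{split} if one lies in $\cS$ and the other in $\cX\setminus\cS$. In a fixed family of disjoint pairs, the orientations of the split pairs are independent uniform signs, given everything else.

On the event $\sigma'\le n^8\sigma$ we have $\rho\le2\sigma$. By Chernoff's bound, w.o.p.\ at least $cR$ of the quadruples in Lemma~\ref{lem:quad}(a) have both $\{i,i'\}$ and $\{j,j'\}$ split. As a polynomial in the orientations, $T$ then has $cR$ disjoint quadratic coefficients of modulus at least $\sigma/2$. Both $R$ and $\sigma$ are fixed under $\P_0$, so Fact~\ref{fact:LO} bounds this contribution by $Cn^\eps R^{-1/2}$.

On the event $\sigma'>n^8\sigma$, condition on the first round, which fixes $R'$, $\beta$ and $\sigma'$. Then $\rho\le\sigma'$ and $|T-c_*-\beta^\top w|\le Cn^2\sigma\le\sigma'$. Pair the $R'$ largest entries of $\beta$ with the $R'$ smallest. W.o.p.\ at least $cR'$ pairs are split, so the linear case of Fact~\ref{fact:LO} gives the bound $C(R')^{-1/2}$. Now \eqref{eq:R} proves \eqref{eq:anti}.

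We have $\{\tilde F\le t-\rho\}\subset\{F\le t\}\subset\{\tilde F\le t+\rho\}$. Under $\P_0$ the outer events differ only on the event in \eqref{eq:anti}. It therefore suffices to prove \eqref{eq:goal} for $\tilde F$, with the threshold allowed to depend on $\omega$.

\medskip
\textbf{Step 4: the law of the revealed points.} Suppose that $\omega$ reveals the status of $m\lesssim n^{2/3}$ points of $\cX$, of which $J$ lie in $\cS$. Each round reveals a set fixed before that round. Hence $|2J-m|\lesssim n^{1/3}$ w.o.p.\ under each of $\P_0$, $\P_D$ and $\P_{-D}$. For such $\omega$,
\[
\frac{\P_{\pm D}(\omega)}{\P_0(\omega)}=\prod_{0\le i<J}\Big(1\pm\frac D{n-i}\Big)\prod_{0\le i<m-J}\Big(1\mp\frac D{n-i}\Big)
=\exp\big(\pm\chi+O(mD^2/n^2)\big),
\]
where $|\chi|\le2D|2J-m|/n\lesssim n^{-1/6}$. The ratio is thus $1\pm\chi$ up to an error $\lesssim n^{-1/3}$. Put $\phi_D(t)=\P_D(\tilde F\le t\mid\omega)$. It remains to show that
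\begin{equation}\label{eq:two}
\E\sup_t|\phi_D+\phi_{-D}-2\phi_0|\lesssim n^{-1/3+10\eps},\qquad
\E\sup_t|\phi_D-\phi_{-D}|\lesssim n^{-1/6+10\eps}.
\end{equation}

\textbf{Step 5: a second difference.} Fix a good $\omega$. We treat the high-rank case; in the flat case one omits $V_0$ and all terms containing $Q$ or $\Delta$.

Let $I_1,I_2$ be uniform disjoint $D$-subsets of $\cH\cap\cX$, and let $\cH_0$ be the rest of $\cH\cap\cX$. Let $x\in\{\pm1\}^{\cH_0}$ be uniform subject to $\sum_ix_i=m-2J$, and extend it by zero. Let $\bar w$ equal $1$ on $I_1\cup(\cS\setminus\cH)$, $1/2$ on $\cH_0$, and $0$ elsewhere. For $\theta\in[0,1]^2$ put
\[
u_j=\one_{I_j}-\tfrac Dk\one_\cK,\qquad w^\theta=\bar w+\tfrac12x-\theta_1u_1+\theta_2u_2 .
\]
Given $\omega$, the vectors $w^{00}$ and $w^{11}$ have the law of $w$ under $\P_0$. The vectors $w^{01}$ and $w^{10}$ have its law under $\P_D$ and $\P_{-D}$. We identify $\one_\cS$ with $w^{00}$. Set $\bar y=\bar w-\frac13\one$, $y^\theta=w^\theta-\frac13\one$, and
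\[
V^\theta=\big((y^\theta)^\top Qy^\theta/\delta,\ \ell_1^\top w^\theta,\ldots,\ell_q^\top w^\theta\big).
\]
The size of the perturbation is measured by
\[
\kappa^2=\sum_{j=1}^2\Big(\sum_{p\le q}(\ell_p^\top u_j)^2+\frac{|Qu_j|^2+(u_j^\top Q\bar y)^2}{\delta^2}\Big)+\sum_{j,l=1}^2\frac{|u_j^\top Qu_l|}{\delta},
\]
which does not depend on $x$.

To estimate $\kappa$, carry out the construction for a fixed pair $(r,r')$, whether or not it is selected, and sum over the $O(\log^2n)$ pairs. Condition on the roles of the indices outside $\cH$, that is, on their membership of $\cZ$, $\cK$ and $\cS$. This determines whether $\cK\subset\cH$. The roles inside $\cH$, including membership of $I_1$ and $I_2$, are then uniformly permuted.

Write $\bar y=y'+y''$, with $y'$ supported on $\cG\setminus\cH$ and $y''$ on $\cH$. Since $\cH$ is determined by $\cS\setminus\cG$, \eqref{eq:conc} shows that w.o.p.
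\[
|Qy'|\lesssim\delta,\qquad
|\one^\top y''|=\Big|\sum_{i\notin\cH}\big(\one_\cS(i)-\tfrac13\big)+\tfrac12(m-2J)\Big|\le\sqrt n .
\]
Both events are determined by the conditioning, and the second gives $|y''|_*^2\le Cn$. If $\cK\subset\cH$, then $u_j$ is supported on $\cH$ and $|u_j|_*^2=D+D^2/k\lesssim n^{2/3}$. Lemma~\ref{lem:samp}(c), applied to each term of $\kappa^2$, now yields
\begin{equation}\label{eq:kappa}
\E\big[\min(1,\kappa^2);\ \omega\text{ good}\big]\lesssim n^{-1/3}.
\end{equation}

Next we check the hypotheses of Proposition~\ref{prop:smooth} for $V^\theta$ as a function of $x$, with $\tau=\sqrt{2/r'}$ and $\lambda=n^{-2\eps}/44$. Under the same conditioning, $\cH_0$ is a uniform subset of $\cH$ of density $2/3+o(1)$. The following hold w.o.p.
\begin{itemize}
\item By Lemma~\ref{lem:samp}(a), the Gram matrix of $|\cH_0|^{-1/2}\one$ and the vectors $\frac12\ell_p|_{\cH_0}$ is $\operatorname{diag}(1,\frac16,\ldots,\frac16)+o(1)$.
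\item The quadratic part is $B=Q_{\cH_0,\cH_0}/(4\delta)$. Lemma~\ref{lem:quad}(c) and Lemma~\ref{lem:samp}(b), applied to two random halves of $\cH_0$, give $\Lambda_{q+8}(B)\ge\lambda$.
\item Since $\bar y=(\one_\cS-\frac13\one)-\frac12x$, \eqref{eq:conc} gives $|Q\bar y|\lesssim\delta$. If $\kappa\le1$, the linear part of $V_0^\theta$ therefore has norm $\lesssim1$ for every $\theta$.
\end{itemize}

Assume these properties, $|m-2J|\le\sqrt n$ and $\kappa\le1$. Let $f$ be the indicator of $\{\delta v_0+\Psi(v_1,\ldots,v_q)\le t\}$, and put $\psi(\theta)=\E_xf_*(V^\theta)$. Each coordinate of $\partial_{\theta_j}V^\theta$ is affine in $x$ with $L^2$ norm $O(\kappa)$. By Khintchine's inequality, a product of two of them has $L^2$ norm $O(\kappa^2)$. Also $\partial_{\theta_1}\partial_{\theta_2}V^\theta$ is a constant of size $O(\kappa^2)$. The chain rule and Proposition~\ref{prop:smooth} give
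\[
|\nabla\psi|\lesssim n^{10\eps}\kappa,\qquad|\partial_{\theta_1}\partial_{\theta_2}\psi|\lesssim n^{10\eps}\kappa^2 .
\]
Consequently
\[
|\psi(0,1)-\psi(1,0)|\lesssim n^{10\eps}\kappa,\qquad
|\psi(0,1)+\psi(1,0)-\psi(0,0)-\psi(1,1)|\lesssim n^{10\eps}\kappa^2 .
\]
At each corner, $\psi$ differs from $\P_x(\tilde F\le t)$ for two reasons: $f$ has been smoothed, and the shift of $V_0$ by $\Delta/\delta$ has been dropped. By Proposition~\ref{prop:smooth} and \eqref{eq:eta}, the total difference is $\lesssim n^{10\eps}((R')^{-1/2}+n^{1/3}\eta)$.

All these bounds are uniform in $t$. Average over $I_1,I_2$, using the trivial bound when an assumption fails. Then \eqref{eq:R}, \eqref{eq:eta} and \eqref{eq:kappa} give \eqref{eq:two}. This proves the upper bound.

\medskip
\textbf{Step 6: the lower bound.} The obstruction for sums \cite{IP} persists in our larger class. Let $X_i$ be Bernoulli with mean $p=n^{-1/3}$, and let $h(x,y)=(x+y)/(2n-2)$, so that $T$ is binomial. With $Y=\sum_{i\le N}X_i$, every accompanying form can be written as
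\[
F=Y+D(a_1Y+a_2D+a_3),
\]
and $Y$ and $N-Y$ are independent Poisson variables.

Suppose $(a_1,a_2,a_3)\ne0$. For all values of $Y$ except at most one, $F$ is a non-constant polynomial in $N-Y$ of degree at most two. Hence all atoms of $F$ except at most one have mass $O(n^{-1/2})$. But $T$ has two atoms of mass at least $cn^{-1/3}$, so $d_K(T,F)\ge cn^{-1/3}$.

Otherwise $F=Y$. The total variation distance between $T$ and $Y$ is at least $p/32$ \cite{BH}. Their likelihood ratio is log-concave, so this distance is attained on an interval. Thus $d_K(T,F)\ge p/64$. \qed

\subsection{Proof of Proposition~\ref{prop:barrier}}

Put $S_N=\sum_{i\le N}X_i$, $a=\int z\,\mu_1(dz)$ and $\gamma=\int zz'\,d\mu$. Then $T+n=S_n^2$ and
\[
F^\mu+n=(S_N-aD)^2+\psi(D),\qquad\psi(D)=-(1-\gamma)D+(\gamma-a^2)D^2 .
\]
Suppose that $d_K=o(n^{-1/4})$ along a subsequence on which $a\to a_*$ and $\gamma\to\gamma_*$. Then $(F^\mu+n)/n$ converges in law to $G^2-2a_*GG'+\gamma_*G'^2$, with $G,G'$ independent standard normal. This limit must be $\chi_1^2$, so $\gamma_*=0$. Pass to a further subsequence on which $\sqrt n(\gamma-a^2)$ is either bounded above or tends to infinity.

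In the first case, $\psi(D)\le-b\sqrt n/2$ for $D\in[b\sqrt n,2b\sqrt n]$, if the constant $b>0$ is small enough. The local limit theorem gives $\P(F^\mu+n<0)\ge cn^{-1/4}$, whereas $T+n\ge0$.

In the second case, $\min\psi\ge-\sqrt n$ eventually, and $\P(\psi(D)\le\sqrt n)\to0$. Conditioning on $N$ gives $\P(F^\mu+n\le\sqrt n)=o(n^{-1/4})$, whereas $\P(S_n^2\le\sqrt n)\ge cn^{-1/4}$. Both cases are contradictory. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

\textbf{A Fourier bound.} For $\gamma\in\R^m$, let $[\gamma]$ be the distance from $\gamma$ to $\R\one+\pi\mathbb Z^m$. It satisfies the triangle inequality, and
\begin{equation}\label{eq:small}
[\gamma]=\operatorname{dist}(\gamma,\R\one)\qquad\text{if }\max_i|\gamma_i|\le\pi/8.
\end{equation}
Let $z\in\{\pm1\}^m$ be uniform on a slice with $|\sum_iz_i|\le2\sqrt m$, and let $U$ have degree at most four. We claim that
\begin{equation}\label{eq:fourier}
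\big|\E\,U(z)e^{\mathrm i\gamma^\top z}\big|\le C\|U\|_2\,e^{-c[\gamma]^2}.
\end{equation}
On the whole cube, the squared norm of the part of $e^{\mathrm i\gamma^\top z}$ of degree at most four is the probability that independent Bernoulli variables with means $\sin^2\gamma_i$ sum to at most four. This is at most $16\exp(-\frac12\sum_i\sin^2\gamma_i)$. Writing the indicator of the slice as a Fourier integral, we bound the left side of \eqref{eq:fourier} by
\[
C\|U\|_2\sqrt m\int_{-\pi/2}^{\pi/2}\exp\Big(-\tfrac14\sum_i\sin^2(\gamma_i+\theta)\Big)d\theta .
\]
The sum equals $\mu+(m-2\mu)\sin^2(\theta-\theta_0)$ for some $\theta_0$, where its minimum satisfies $\mu\ge4[\gamma]^2/\pi^2$. Treating $\mu\le m/4$ and $\mu>m/4$ separately proves \eqref{eq:fourier}.

\medskip
\textbf{Reduction to an $L^2$ estimate.} Normalise $\|W\|_2=1$, so that $|W|\le M$ on the cube. Let $\varphi$ be the Gaussian density in the statement, and put $p_W=\E[W(x)\varphi(\cdot-V)]$. We will show that
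\begin{equation}\label{eq:L1}
\|\partial^\alpha p_W\|_{L^1}\lesssim\lambda^{-5},\qquad|\alpha|\le2,
\end{equation}
which gives the second assertion. By \eqref{eq:conc}, $V$ lies w.o.p.\ in a fixed ball of radius $\lesssim1$, so it suffices to bound the $L^2$ norm. Put $\Phi(\zeta)=\E\,We^{\mathrm i\zeta^\top V}$, where $\zeta=(s,\xi)\in\R\times\R^q$. The Gaussian factor makes frequencies outside $\mathcal B=\{|\zeta|\le(\tau\log^2n)^{-1}\}$ negligible. By Plancherel's theorem it is enough to prove that
\begin{equation}\label{eq:L2}
\int_{\mathcal B}(1+|\zeta|)^4|\Phi(\zeta)|^2\,d\zeta\lesssim\lambda^{-10}.
\end{equation}

\textbf{Symmetrisation.} Let $x'$ be an independent copy of $x$. Put $S=\{i:x_i\ne x_i'\}$, $y=(x+x')/2$ and $z=(x-x')/2$. Given its size, $S$ is uniform. Given $S$, the vectors $z$ and $y$ are independent and uniform on the slices of $\{\pm1\}^S$ and $\{\pm1\}^{S^c}$ with sums $0$ and $b$. We have
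\[
|\Phi(\zeta)|^2=\E\,U(z)e^{\mathrm i\gamma^\top z},\qquad U(z)=W(y+z)W(y-z),
\]
where $\gamma=\big(2\sum_j\xi_j\ell_j+2sv+4sBy\big)\big|_S$.

W.o.p.\ the pair $(S,y)$ has the following properties, and we then call it \emph{regular}.
\begin{itemize}
\item Both $S$ and $S^c$ have at least $M/4$ elements.
\item The Gram matrix in (a), restricted to $S$, has spectrum above $1/50$, and $\Lambda_{q+8}(B_{S,S^c})\ge\lambda^2/11$. This is Lemma~\ref{lem:samp}.
\item $|By|\le\log n$, $\max_i|(By)_i|\le\tau\log n$ and $\|U\|_2\lesssim1$. For $x,x'$ uniform on the cube this follows from \eqref{eq:conc} and $|W|\le M$. Passing to the slice multiplies failure probabilities by $O(n)$.
\end{itemize}
By \eqref{eq:fourier}, up to an error smaller than any power of $n$,
\[
|\Phi(\zeta)|^2\lesssim\P\big((S,y)\text{ regular},\ [\gamma]\le\log n\big).
\]

Fix $s$ and $S$. For regular $(S,y)$, let $\Xi(y)$ be the set of $\xi$ with $(s,\xi)\in\mathcal B$ and $[\gamma]\le\log n$. On $\mathcal B$, the entries of $\sum_j\xi_j\ell_j$ and of $sBy$ are $o(1)$. So \eqref{eq:small} and the triangle inequality have three consequences:
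\begin{itemize}
\item $\Xi(y)$ has diameter $O(\log n)$.
\item Each $\xi\in\Xi(y)$ satisfies $|\xi|\lesssim1+|s|$.
\item If $\Xi(y)$ and $\Xi(y')$ are both non-empty, then $|\Pi B_{S,S^c}(y-y')|\le u:=\log n/|s|$. Here $\Pi$ is the projection of $\R^S$ onto the orthogonal complement of the restrictions of $\one,\ell_1,\ldots,\ell_q$.
\end{itemize}

It remains to bound a small-ball probability. Let $G$ be a standard Gaussian vector. For any centre $a$, conditionally on $S$,
\[
\P\big(|\Pi B_{S,S^c}y-a|\le u\big)\le2\,\E\,e^{-|\Pi B_{S,S^c}y-a|^2/(2u^2)}
\le2\,\E_G\big|\E_y\,e^{\mathrm iG^\top\Pi B_{S,S^c}y/u}\big| .
\]
Since $u\ge\tau\log^3n$, the coefficients of $y$ in the last phase are $o(1)$ w.o.p. Let $\tilde B$ be $\Pi B_{S,S^c}$ with each row centred, and let $s_1\ge s_2\ge\cdots$ be its singular values. By \eqref{eq:small} and \eqref{eq:fourier}, the last display is, up to a negligible error, at most
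\[
C\,\E\,e^{-c|\tilde B^\top G|^2/u^2}=C\prod_j(1+2cs_j^2/u^2)^{-1/2}\le C\big(u/\Lambda_6(\tilde B)\big)^6 .
\]
We used $\prod_j(1+t_j)\ge(\sum_{j>6}t_j)^6/6!$, which holds for decreasing $t_j\ge0$. The matrix $\tilde B$ differs from $B_{S,S^c}$ by rank at most $q+2$, so $\Lambda_6(\tilde B)\ge\lambda^2/11$. The integral in \eqref{eq:L2} is therefore
\[
\lesssim\int_\R(1+|s|)^4\min\{1,(\lambda^2|s|)^{-6}\}\,ds\lesssim\lambda^{-10}.
\]
If $V_0$ is omitted, take $s=0$ and use only the first two consequences. This proves \eqref{eq:L1}.

\medskip
\textbf{Removing the smoothing.} The vector $V+\tau_1G$ has density $p_1$. W.o.p.\ it is within $\tau_2=\tau_1\log n$ of $V$ in every coordinate. Enlarge $\{\Psi\le0\}$ by $[-\tau_2,\tau_2]$ in one coordinate direction after another. Each set obtained is semialgebraic of bounded complexity, so it meets every line in $O(1)$ intervals. On a line in direction $j$, $\sup p_1\le\int|\partial_jp_1|$. The $j$th enlargement thus adds $p_1$-mass at most $C\tau_2\|\partial_jp_1\|_{L^1}$. By \eqref{eq:L1}, $\E f(V)-\E f_*(V)\lesssim\lambda^{-5}\tau$. The same argument for $\{\Psi>0\}$ gives the other direction. \qed

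\subsection{Proof of Lemma~\ref{lem:diag}}\label{sec:diag}

Let $H$ be symmetric of rank at most $p$, and let its off-diagonal part have norm at most $\delta$. A principal submatrix whose diagonal entries all exceed $\delta$ in modulus is invertible. Hence at most $p$ indices have $|H_{ii}|>\delta$. Delete them, and let $s$ be the sum of the remaining $|H_{ii}|$. Comparing the nuclear and Frobenius norms gives $s^2\le p(\delta^2+\delta s)$, so $s\le(p+1)\delta$. Therefore
\begin{equation}\label{eq:lowrank}
\sum_i\min\{1,|H_{ii}|/\delta\}\le2p+1 .
\end{equation}

The same observation shows that $(\cG_r^*,L_r^*)$ exists. Along a minimising sequence of $r$-fits, the off-diagonal entries and all but $K$ diagonal entries are bounded. Delete these $K\le r$ indices and pass to a convergent subsequence with a constant index set.

Now let $s\in[r,n]$ be a power of two. Since $(\cG,L)$ is an $s$-fit, $L_s^*$ has error at most $\delta$. On $\cG\cap\cG_s^*$, the matrix $L-L^*_s$ has rank at most $2K$ and off-diagonal norm at most $2\delta$. For $i\in\cG_r^*$ we have $d_i=(L_s^*)_{ii}$ for one of these $s$. Sum \eqref{eq:lowrank} over the $O(\log n)$ values of $s$. \qed

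\subsection{Proof of Lemma~\ref{lem:quad}}

Let $\sigma$ be the largest number for which (a) holds. A maximal disjoint family of quadruples whose second differences exceed $\sigma$ in modulus has fewer than $r$ members. Remove their indices and two further indices $i_0,j_0$. With $\alpha_i=(A_{ii_0}+A_{ij_0}-A_{i_0j_0})/2$, all remaining $i\ne j$ satisfy $|A_{ij}-\alpha_i-\alpha_j|\le\sigma$.

Start with $L_1=0$ and $K'=0$. At every stage let $Q$ be the off-diagonal part of $A-L$ on the current index set, and let $\delta=\|Q\|$. Initially $\delta\le3n\sigma$. Stop if $\delta\le n^{-2}\sigma$. Also stop if no deletion of at most $2r\log^2n$ indices makes $\Lambda_{K'+9}(Q)<n^{-\eps}\delta$. Otherwise perform such a deletion, add the best rank-$(K'+9)$ approximation of $Q$ to $L_1$, and replace $K'$ by $2K'+9$.

The matrix added is symmetric with norm at most $\delta$, and $\delta$ falls by a factor of at least $n^\eps$. The process therefore stops within $\lceil4/\eps\rceil$ steps, with $K'\le K-2$ and $\|L_1\|\le Cn\sigma$. Finally delete the indices of the $r$ longest rows of $Q$, keeping the value of $\delta$. Properties (b) and (c) follow. \qed

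\subsection{Proof of Lemma~\ref{lem:lin}}

Start with $\cH=\cG$. Let $b_i\in\R^p$ be $(v_1(i),\ldots,v_p(i))$ minus its mean over the current $\cH$. Put $\Sigma=\sum_{i\in\cH}b_ib_i^\top$ and $\Sigma'=\Sigma+n^{-20}I$. While some $i$ has $b_i^\top(\Sigma')^{-1}b_i>1/r$, delete it and recentre.

The new $\Sigma$ is dominated by $\Sigma-b_ib_i^\top$, so $\det\Sigma'$ is multiplied by at most $1-1/r$. Since $n^{-20p}\le\det\Sigma'\le(Cn)^p$, there are at most $Cr\log n$ deletions.

At the end, take an orthonormal eigenbasis of $\Sigma$. For each eigenvector $e$ with eigenvalue $\mu\ge n^{-20}$, put $\ell(i)=e^\top b_i/\sqrt\mu$. These vectors are orthonormal, orthogonal to $\one$, and satisfy $\ell(i)^2\le2/r$. The other eigendirections contribute at most $n^{-10}$ in norm to each $v_j$. \qed

\subsection{Proof of Lemma~\ref{lem:samp}}

(a) Let $b_i$ be the columns. Apply \eqref{eq:conc} to $b_ib_i^\top$ and to $|b_i|^2$, noting that $\sum_i|b_i|^4\le C\tau^2$.

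(b) The quantity $\Lambda_j(B)^2$ is the trace of $BB^\top$ minus its $j$ largest eigenvalues. By the argument for (a), sampling rows or columns with density $\theta$ multiplies it by $\theta$, up to an error $\lesssim\tau$, which is $o(\lambda^4)$.

Let $S''$ be a random subset of $S'$ of size $\lfloor\lambda^2M/4\rfloor$. W.o.p.\ $\Lambda_j(B_{\cdot,S''})\ge(1/2-o(1))\lambda^2$. Applying \eqref{eq:conc} to the coefficients $B_{il}^2$ gives $\|B_{S'',S''}\|\le(1/4+o(1))\lambda^2$. Deleting the rows in $S''$ therefore leaves $\Lambda_j\ge\lambda^2/5$. Given $S''$, the set $S$ is uniform in its complement, with density at least $1/4$. Hence w.o.p.\ $\Lambda_j(B_{S,S'})\ge\Lambda_j(B_{S,S''})\ge\lambda^2/11$.

(c) Expand $(a^\top Bb)^2$ and group the terms by the coincidences among their four indices. Consider a pattern with $p\in\{2,3,4\}$ distinct indices. By Cauchy--Schwarz, the corresponding sum of $|B_{ij}B_{i'j'}|$ is at most $M^{p-2}\|B\|^2$. The expectation of $a_ib_ja_{i'}b_{j'}$ is an average over distinct $p$-tuples, and inclusion--exclusion bounds its modulus by $CM^{-p}|a|_*^2|b|_*^2$. Multiplying the two bounds proves the second inequality. The first is proved in the same way with two indices. \qed

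\end{document}
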